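\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\de}{\mathrm d}
\newcommand{\im}{\mathrm i}
\newcommand{\Bcal}{\mathcal B}
\newcommand{\Ccal}{\mathcal C}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\Hcal}{\mathcal H}
\newcommand{\Jcal}{\mathcal J}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Lcal}{\mathcal L}
\newcommand{\Vcal}{\mathcal V}
\newcommand{\Wcal}{\mathcal W}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\normF}[1]{\lVert#1\rVert_{\mathrm F}}
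\newcommand{\normC}[1]{\lVert#1\rVert_{\Ccal}}
\newcommand{\innprod}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Ima}{Im}

\title{The Exact Noise Margin of Natural Policy Gradient\\ for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much additive random noise the natural policy gradient and Gauss--Newton flows can tolerate on the linear quadratic regulator (LQR). For every controllable plant and every positive definite shape of the noise covariance, we identify a finite critical noise level. At or below this level, the gain remains stabilizing forever and satisfies an exponential noise-to-state stability (NSS) estimate, even if the covariance is chosen adaptively. At any higher constant level, the gain reaches the stability boundary in finite expected time from every initial condition. These algorithms are therefore small-covariance NSS but not NSS. For plants of order at least four, the critical level of isotropic noise for natural policy gradient is given in closed form by a peak gain of the optimal closed loop. For every plant it is at least $2\eta\lambda_{\min}(Q)$, where $\eta$ is the learning rate and $Q$ is the state weight. The results are applied to discrete-time plants and to the choice of step size in stochastic iterations.
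\end{abstract}

\section{Introduction}

Policy optimization improves a feedback law along search directions that are estimated from data. When the policy controls a dynamical system, estimation errors can do more than slow convergence: they can produce a controller that does not stabilize the plant. The LQR is the standard setting in which to study this risk. Its gradient, natural gradient and Gauss--Newton methods converge globally when the directions are exact \cite{Fazel,Bu}, and the last of these is a damped form of Kleinman's policy iteration \cite{Kleinman}. A feedback design is normally accompanied by a robustness margin, and one would like to have such a number for the learning algorithm too.

Input-to-state stability (ISS) \cite{Sontag} and its stochastic counterpart, noise-to-state stability (NSS) \cite{Deng}, make this question precise. Policy iteration is ISS for small disturbances \cite{Pang}, and so are the three flows just mentioned \cite{CJS24}. For Brownian perturbations, Cui, Jiang and Sontag \cite{CJS25} introduced \emph{small-covariance} NSS, in which the stability estimate is required only below some noise level. They established it for the ordinary LQR gradient flow when the learning rate grows like the cube of the cost. Stochastic policy gradient iterations are analyzed in \cite{LiXie,Song}. These works give sufficient conditions for robustness. They do not identify a noise level at which an algorithm fails, and so they leave open whether the small-covariance restriction belongs to the algorithms or only to their analysis.

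In this paper, we find that level exactly for the natural gradient and Gauss--Newton flows with a constant learning rate. To state the main special case, consider the plant $\dot x=Ax+Fu$ of order $n$, with weights $Q,R\succ0$, cost matrix $P_K$ and optimal gain $K^*$, and the dynamics
\[
\de K=-2\eta(RK-F^\top P_K)\,\de t+\Sigma(t)\,\de W .
\]
Define
\begin{equation}\label{eq:kappa}
G(s)=(sI-A+FK^*)^{-1}FR^{-1/2},\qquad
\frac1\kappa=\max_{\omega\in\R}\lambda_{\max}\big(\Rea[G(\im\omega)G(\im\omega)^\dagger]\big).
\end{equation}
If $\norm{\Sigma(t)\Sigma(t)^\top}\le2\eta\kappa$ at all times, the gain never leaves the stabilizing set and satisfies an exponential NSS estimate. If $n\ge4$ and $\Sigma=\sigma I$ with $\sigma^2>2\eta\kappa$, the gain reaches the stability boundary in finite expected time, even when it starts at $K^*$. Moreover $\kappa\ge\lambda_{\min}(Q)$, so there is a guaranteed margin that depends neither on the plant nor on its dimension. A variational formula gives the exact margin for every order $n$, every constant preconditioner and every covariance shape. We are not aware of an earlier exact noise threshold for LQR policy optimization.

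The threshold arises because the natural gradient pushes a closed-loop pole away from the imaginary axis at a speed inversely proportional to its distance from the axis. This is the drift of a Bessel process, which avoids zero only when the noise is small enough \cite[Ch.~XI]{RY}. The underlying expansion of $P_K$ at a simple zero pole also appears in \cite{Liu}, where it is used to study deterministic loss of stability under deficient excitation. Logarithmic barriers are the classical tool for such problems; for matrix diffusions, see the use of McKean's argument in \cite{Bru,MPS}. The difficulty here is that the stabilizing set is nonconvex and singular. Any number of poles can approach the axis together and form Jordan blocks, and the eigenvalues are then not Lipschitz functions of the gain. Our main step (Lemma~\ref{lm:key}) shows that a cluster of poles is never easier to destabilize than the worst single mode. A second construction identifies the worst single mode and yields \eqref{eq:kappa}.

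Section~2 collects notation and standard facts, and Section~3 defines the dynamics and the noise margin. Section~4 determines the margin in general. Section~5 derives the frequency-domain formula and treats discrete-time plants and stochastic iterations. Section~6 concludes.

\section{Notations and Facts}

\subsection{Notations}

The conjugate transpose is denoted by $\dagger$, and $\Rea$ acts entrywise. The symbol $\norm{\cdot}$ is the Euclidean or operator norm. The space $\R^{m\times n}$ carries the inner product $\innprod{K_1}{K_2}=\Tr(K_1^\top K_2)$ and the norm $\normF{\cdot}$; gradients, Hessians and adjoints refer to this inner product. For a positive definite operator $\Ccal$ on $\R^{m\times n}$, put $\normC N^2=\innprod N{\Ccal N}$. The comparison classes $\Kcal$ and $\Kcal\Lcal$ have their usual meaning \cite{CJS25}. The letters $c,C$ denote positive constants that may change from line to line, and $f\asymp g$ means $cg\le f\le Cg$.

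\subsection{Useful Facts}

\begin{lemma}[Controllable pairs \cite{SontagBook}]\label{lm:control}
A pair $(A,F)$ is controllable if and only if $w^\dagger F\neq0$ for every left eigenvector $w^\dagger$ of $A$. Controllability is preserved by feedback and by passing to the quotient by an invariant subspace. The poles of a controllable pair can be assigned to any self-conjugate set. By feedback and real changes of state and input coordinates, the pair can be brought to Brunovsk\'y form, which consists of decoupled chains of integrators and possibly some unused inputs.
\end{lemma}

\begin{lemma}[Semialgebraic functions {\cite[Ch.~2]{BCR}}]\label{lm:semialg}
A set defined by a first-order formula in polynomial inequalities over $\R$ is semialgebraic. If $\vartheta:(0,\infty)\to[0,\infty)$ is bounded and semialgebraic, and $\vartheta(t)\to0$ as $t\to0$, then $\vartheta(t)\le Ct^\theta$ for some $\theta\in(0,1]$.
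\end{lemma}

\section{Preliminaries of Stochastic Natural Gradient Dynamics}

\subsection{Policy Optimization for the Linear Quadratic Regulator}

Throughout, $A\in\R^{n\times n}$ and $F\in\R^{n\times m}$ form a controllable pair, and $Q,R\succ0$. Write
\[
A_K=A-FK,\qquad Q_K=Q+K^\top RK,\qquad \Gcal=\{K\in\R^{m\times n}\mid A_K\text{ is Hurwitz}\}.
\]
For $K\in\Gcal$, let $P_K,Y_K\succ0$ solve
\[
A_K^\top P_K+P_KA_K+Q_K=0,\qquad A_KY_K+Y_KA_K^\top+I=0 .
\]
The cost $\Jcal(K)=\Tr P_K$ has gradient $2E_KY_K$, where $E_K=RK-F^\top P_K$. It is analytic, its sublevel sets are compact subsets of $\Gcal$, and it has a unique minimizer $K^*$ \cite{Bu}. We write $P^*,Y^*,\Jcal^*$ for the values at $K^*$, so that $K^*=R^{-1}F^\top P^*$.

Fix an $m\times m$ matrix $M\succ0$. We study
\begin{equation}\label{eq:sde}
\de K(t)=-ME_{K(t)}\,\de t+\Sigma(t)\,\de W(t),\qquad K(0)\in\Gcal .
\end{equation}
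The choice $M=2\eta I$ gives the natural gradient flow, and $M=\eta R^{-1}$ gives the Gauss--Newton flow. Here $W$ is a standard Brownian motion in $\R^{m\times n}$, and $\Sigma$ is a bounded, progressively measurable process of linear operators on $\R^{m\times n}$. This includes the noise model of \cite{CJS25}, in which $\Sigma(t)$ is left multiplication by a deterministic matrix.

The drift is locally Lipschitz, so \eqref{eq:sde} has a unique solution up to its \emph{lifetime} $\zeta$, the limit of the exit times from an exhaustion of $\Gcal$ by compact sets. The generator is
\[
\Lcal[\Vcal](K,\Theta)=-\innprod{\nabla\Vcal(K)}{ME_K}+\tfrac12\Tr\big(\Theta\Theta^\top\nabla^2\Vcal(K)\big).
\]

\subsection{Notion of Noise Margin}

As in \cite{CJS25}, a \emph{size function} is a $C^2$ function $\Vcal:\Gcal\to[0,\infty)$ that vanishes exactly at $K^*$ and has compact sublevel sets. Fix a positive definite operator $\Ccal$ on $\R^{m\times n}$, the \emph{covariance shape}.

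\begin{definition}[Noise Margin]\label{def:margin}
System \eqref{eq:sde} is NSS up to level $d$ if there is a size function $\Vcal$ with the following property. For each $\epsilon\in(0,1)$ there are $\beta\in\Kcal\Lcal$ and $\gamma\in\Kcal$ such that
\[
\Prob\big\{t<\zeta,\ \Vcal(K(t))\le\beta(\Vcal(K(0)),t)+\gamma(\norm{\Sigma\Sigma^\top}_\infty)\big\}\ge1-\epsilon
\]
for all $K(0)\in\Gcal$, all $t\ge0$ and all $\Sigma$ with $\Sigma\Sigma^\top\preceq d\,\Ccal$. Here $\norm{\cdot}_\infty$ is the essential supremum over time and sample paths. The noise margin is the supremum of these levels $d$.
\end{definition}

A positive margin gives small-covariance NSS, whereas NSS requires stability at every level.

The next lemma comes from the usual cost-difference formula \cite{Fazel}. The distance weighted by $Y^*$ was used for the deterministic flows in \cite{CJS24}.

\begin{lemma}\label{lm:quadratic}
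Let $\Vcal_0(K)=\Tr\big((K-K^*)^\top M^{-1}(K-K^*)Y^*\big)$, $\lambda_0=\lambda_{\min}(M^{1/2}RM^{1/2})$ and $c_0=\Tr(M^{-1})\Tr(Y^*)$. For all $K\in\Gcal$ and all $\Theta$,
\begin{equation}\label{eq:quadratic}
\Lcal[\Vcal_0]\le-(\Jcal-\Jcal^*)-\lambda_0\Vcal_0+c_0\norm{\Theta\Theta^\top}.
\end{equation}
\end{lemma}

\begin{proof}
Put $\Delta=K-K^*$. Subtracting the Lyapunov equations for $P_K$ and $P^*$ gives
\[
A_{K^*}^\top(P_K-P^*)+(P_K-P^*)A_{K^*}=-\Delta^\top E_K-E_K^\top\Delta+\Delta^\top R\Delta .
\]
Multiply by $Y^*$ and take the trace:
\begin{equation}\label{eq:costdiff}
\innprod{\nabla\Vcal_0}{ME_K}=2\Tr(\Delta^\top E_KY^*)=\Jcal-\Jcal^*+\Tr(\Delta^\top R\Delta Y^*).
\end{equation}
The last term is at least $\lambda_0\Vcal_0$. The Hessian of $\Vcal_0$ is positive definite and has trace $2c_0$.
\end{proof}

Inequality \eqref{eq:quadratic} holds for every covariance, but $\Vcal_0$ stays finite on $\partial\Gcal$. The margin is decided by the behavior of the dynamics there.

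\section{Exact Noise Margin}

\subsection{The Critical Covariance}

Call $K$ a \emph{simple boundary gain} if the eigenvalues of $A_K$ outside the open left half-plane consist of either one simple eigenvalue $\lambda=0$, or one pair of simple eigenvalues $\lambda=\im\omega$ and $\bar\lambda$ with $\omega\ne0$. For such a gain, choose $x,w$, real if $\lambda=0$, and define $b,N$ by
\[
A_Kx=\lambda x,\quad w^\dagger A_K=\lambda w^\dagger,\quad w^\dagger x=1,\qquad b=F^\top w,\quad N=\Rea(bx^\dagger).
\]
By Lemma~\ref{lm:control}, $b\neq0$. Hence $N\ne0$, since $x$ and $\bar x$ are independent when $\lambda\ne0$. The derivative of $\lambda$ with respect to the gain in the direction $\Delta$ is $-b^\dagger\Delta x$. Thus $N$ is the gradient of $-\Rea\lambda$, and in particular $K\in\partial\Gcal$.

\begin{definition}[Critical Covariance]
For a simple boundary gain $K$, let
\begin{equation}\label{eq:rho}
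\rho(K)=\frac{(b^\dagger Mb)\,(x^\dagger Q_Kx)}{\normC N^2}.
\end{equation}
The critical covariance $d^*$ is the infimum of $\rho$ over all simple boundary gains.
\end{definition}

The ratio does not depend on the scaling of $x$ or on the choice between $\lambda$ and $\bar\lambda$.

\begin{lemma}\label{lm:finite}
We have $\lambda_{\min}(M)\lambda_{\min}(Q)/\norm\Ccal\le d^*<\infty$.
\end{lemma}

\begin{proof}
The lower bound follows from $\normC N^2\le\norm\Ccal\norm b^2\norm x^2$. The kernel of $[A\ F]$ has dimension at least $m>\dim\ker F$, so there is a real solution of $Ax+Fu=0$ with $x\neq0$. Choose $K_1$ with $K_1x=-u$, and stabilize the quotient by $\R x$ with an additional feedback that vanishes on $x$. The result is a simple boundary gain $K$ with $A_Kx=0$ and $Kx=-u$.
\end{proof}

\subsection{Slow Modes near the Boundary}

For $K\in\partial\Gcal$, let $k(K)\ge1$ be the number of eigenvalues of $A_K$ on the imaginary axis, counted with algebraic multiplicity. Fix any $K_0\in\partial\Gcal$ and put $k=k(K_0)$. There are $\delta>0$ and a closed ball $\Bcal$ centered at $K_0$ such that, on a neighborhood of $\Bcal$, exactly $k$ eigenvalues of $A_K$ have real part greater than $-\delta$, and the others have real part less than $-2\delta$. We call the first $k$ eigenvalues \emph{slow}. Their spectral projector $\Pi=\Pi(K)$ is real and analytic in $K$.

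Let the columns of $X_0$ be a basis of the range of $\Pi(K_0)$. After shrinking $\Bcal$, the matrices $X=\Pi X_0$ and $Z=(X^\top X)^{-1}X^\top\Pi$ are analytic and satisfy $XZ=\Pi$ and $ZX=I_k$. Define
\[
A_s=ZA_KX,\qquad F_s=ZF,\qquad Q_s=X^\top Q_KX,\qquad P_s=X^\top P_KX,
\]
the last only for $K\in\Gcal$. Then $A_KX=XA_s$ and $ZA_K=A_sZ$, and $(A_s,F_s)$ is controllable. The analysis rests on the two functions
\[
\varphi=-\Tr A_s=-\Tr(A_K\Pi),\qquad D=\Tr(MF_s^\top P_sF_s).
\]
The function $\varphi$ is the total damping of the slow modes. It is analytic near $\Bcal$ and positive on $\Gcal\cap\Bcal$. On $\partial\Gcal\cap\Bcal$, it vanishes exactly where $k(K)=k$. A derivative of $\Pi$ is block off-diagonal with respect to the splitting defined by $\Pi$, while $A_K$ is block diagonal. Therefore
\begin{equation}\label{eq:gradphi}
\nabla\varphi=(\Pi F)^\top=F_s^\top X^\top .
\end{equation}
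The following lemma shows that $D$ is the singular part of the drift of $\varphi$.

\begin{lemma}\label{lm:slow}
On $\Gcal\cap\Bcal$, the following hold:
\begin{enumerate}
\item $\Tr(P_s^{-1}Q_s)=2\varphi$ and $2\varphi P_s\succeq Q_s$;
\item $D\asymp\norm{P_s}\asymp\Jcal$, $D\ge c/\varphi$ and $\norm{E_K}\le CD$;
\item $|\Lcal[\varphi]-D|\le C$, uniformly for $\Theta$ in a bounded set.
\end{enumerate}
\end{lemma}

\begin{proof}
Multiply $A_s^\top P_s+P_sA_s+Q_s=0$ by $P_s^{-1}$ and take the trace. This gives the identity in Statement~1. The eigenvalues of $P_s^{-1}Q_s$ are positive, so each is at most $2\varphi$, which gives the inequality. In particular, $\norm{P_s}\ge c/\varphi\ge c$.

By controllability and compactness, $\sum_{j<k}A_s^jF_sF_s^\top(A_s^\top)^j\succeq cI$ on $\Bcal$. Hence
\[
\normF{e^{A_st}}^2\le C\sum_{j<k}\normF{A_s^je^{A_st}F_s}^2\le C\normF{e^{A_st}F_s}^2 .
\]
Since $P_s=\int_0^\infty e^{A_s^\top t}Q_se^{A_st}\,\de t$, integration gives $\norm{P_s}\le CD$. The reverse bound is immediate.

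The Cauchy integral formula gives $\norm{e^{A_Kt}(I-\Pi)}\le Ce^{-2\delta t}$ and $\norm{e^{A_Kt}}\le Ce^{\delta t}$, uniformly on the compact set $\overline\Gcal\cap\Bcal$. In the integral formula for $P_K$, the terms containing $I-\Pi$ therefore make a bounded contribution. Thus
\[
P_K=\Pi^\top P_K\Pi+O(1)=Z^\top P_sZ+O(1),
\]
which completes Statement~2. Together with \eqref{eq:gradphi}, it also gives
\[
-\innprod{\nabla\varphi}{ME_K}=\Tr(MF^\top P_KXF_s)+O(1)=D+O(1).
\]
Statement~3 follows because $\nabla^2\varphi$ is bounded on $\Bcal$.
\end{proof}

A scalar diffusion with drift $a/\varphi$ and constant variance $v$ avoids zero exactly when $2a\ge v$. We therefore compare $2\varphi D$ with $\normC{\nabla\varphi}^2$, first at simple boundary gains.

\begin{lemma}\label{lm:simple}
If $K_0$ is a simple boundary gain, then $\nabla\varphi(K_0)\ne0$, and $2\varphi D\to\rho(K_0)\normC{\nabla\varphi(K_0)}^2$ as $K\to K_0$ in $\Gcal$.
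\end{lemma}

\begin{proof}
Extend $\lambda,x,w,b$ continuously near $K_0$. The Lyapunov equation gives
\[
x^\dagger P_Kx=\frac{x^\dagger Q_Kx}{-2\Rea\lambda},\qquad \varphi=-k\Rea\lambda,\qquad k\in\{1,2\}.
\]
If $k=1$, then $\Pi=xw^\dagger$. If $k=2$, then $\Pi=xw^\dagger+\bar x\bar w^\dagger$, and the cross term $x^\dagger P_K\bar x=-x^\dagger Q_K\bar x/(2\bar\lambda)$ is bounded. In both cases,
\[
D=\Tr(MF^\top\Pi^\dagger P_K\Pi F)=k\,(b^\dagger Mb)(x^\dagger P_Kx)+O(1).
\]
Hence $2\varphi D\to k^2(b^\dagger Mb)(x^\dagger Q_{K_0}x)$, while $\nabla\varphi(K_0)=kN$.
\end{proof}

The next lemma is the main step. It makes no assumption on the multiplicities or the Jordan structure of $A_{K_0}$.

\begin{lemma}[Reduction to single modes]\label{lm:key}
For every $K_0\in\partial\Gcal$, there are $C$ and $\theta\in(0,1]$ such that
\begin{equation}\label{eq:key}
d^*\normC{\nabla\varphi}^2\le2\varphi D\,(1+C\varphi^\theta)\qquad\text{on }\Gcal\cap\Bcal .
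\end{equation}
\end{lemma}

\begin{proof}
Consider a sequence in $\Gcal\cap\Bcal$ that converges to some $\bar K$, and along which $\varphi\to0$ and $2\varphi D\to\Lambda<\infty$. In Steps 1--3 we prove
\begin{equation}\label{eq:limit}
d^*\normC{\nabla\varphi(\bar K)}^2\le\Lambda .
\end{equation}

Step 1: we decompose the limit into orthogonal modes. By Lemma~\ref{lm:slow}, $2\varphi P_s$ is bounded along the sequence. Pass to a subsequence along which it converges to $\bar P$. With all other matrices now evaluated at $\bar K$,
\[
\bar P\succeq Q_s\succ0,\qquad A_s^\top\bar P+\bar PA_s=0,\qquad\Tr(\bar P^{-1}Q_s)=1,\qquad\Lambda=\Tr(MF_s^\top\bar PF_s).
\]
Replace $X$ by $X\bar P^{-1/2}$ and $Z$ by $\bar P^{1/2}Z$. This preserves \eqref{eq:gradphi}. It makes $A_s$ skew-symmetric, with $\Tr Q_s=1$ and $\Lambda=\Tr(MF_s^\top F_s)$.

Choose an orthonormal basis $z_1,\dots,z_k$ of $\C^k$ with $A_sz_i=\lambda_iz_i$. Within each eigenspace, choose it to diagonalize the Hermitian form $\norm{F_s^\top z}^2$, using real vectors when the eigenvalue is zero. Put $x_i=Xz_i$ and $b_i=F_s^\top z_i$. Since $A_s$ is normal, $z_i^\dagger$ is a left eigenvector, so $b_i\neq0$. The vectors $b_i$ that belong to one eigenspace are mutually orthogonal. From $\sum_iz_iz_i^\dagger=I$ we obtain
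\begin{equation}\label{eq:sums}
\sum_ix_i^\dagger Q_{\bar K}x_i=1,\qquad\sum_ib_i^\dagger Mb_i=\Lambda,\qquad\nabla\varphi(\bar K)=\sum_i\Rea(b_ix_i^\dagger).
\end{equation}

Step 2: we approximate each mode by simple boundary gains. Fix $i$, and let $\Gamma$ be the real orthogonal projector onto the span of $\Rea z_i$ and $\Ima z_i$. It commutes with $A_s$. For $\varepsilon>0$, put
\[
K_\varepsilon=\bar K+\varepsilon F_s^\top(I-\Gamma)Z,\qquad S_\varepsilon=A_s-\varepsilon F_sF_s^\top(I-\Gamma).
\]
On the invariant subspace $\ker Z$, the matrix $A_{K_\varepsilon}$ agrees with $A_{\bar K}$ and is Hurwitz. Its remaining eigenvalues are those of $S_\varepsilon$, because $ZA_{K_\varepsilon}=S_\varepsilon Z$.

The matrix $S_\varepsilon$ agrees with $A_s$ on the range of $\Gamma$. On the quotient, identified with $\ker\Gamma$, it induces $\tilde A-\varepsilon\tilde F\tilde F^\top$. Here $\tilde A$ is the skew-symmetric restriction of $A_s$, $\tilde F=(I-\Gamma)F_s$, and $(\tilde A,\tilde F)$ is controllable. An eigenvalue of this map with unit eigenvector $z$ has real part $-\varepsilon\norm{\tilde F^\top z}^2$. If this were zero, $z^\dagger$ would be a left eigenvector of $\tilde A$ annihilating $\tilde F$, contrary to Lemma~\ref{lm:control}. Hence $K_\varepsilon$ is a simple boundary gain. It has eigenvalue $\lambda_i$ and right eigenvector $x_i$, and $K_\varepsilon x_i=\bar Kx_i$.

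Its left eigenvector is $y_\varepsilon^\dagger Z$, where $y_\varepsilon^\dagger S_\varepsilon=\lambda_iy_\varepsilon^\dagger$. For $l\ne i$ with $\lambda_l=\lambda_i$ we have $\Gamma z_l=0$, so
\[
0=y_\varepsilon^\dagger(S_\varepsilon-\lambda_iI)z_l=-\varepsilon(F_s^\top y_\varepsilon)^\dagger b_l .
\]
Any accumulation point $y$ of $y_\varepsilon/\norm{y_\varepsilon}$ as $\varepsilon\to0$ thus lies in the $\lambda_i$-eigenspace of $A_s$ and satisfies $(F_s^\top y)^\dagger b_l=0$ for all these $l$. By the orthogonality in Step~1, $y$ is a multiple of $z_i$. With the normalization $y_\varepsilon^\dagger z_i=1$, it follows that $y_\varepsilon\to z_i$ and $F_s^\top y_\varepsilon\to b_i$. Letting $\varepsilon\to0$ in $d^*\le\rho(K_\varepsilon)$ gives
\begin{equation}\label{eq:mode}
d^*\normC{\Rea(b_ix_i^\dagger)}^2\le(b_i^\dagger Mb_i)(x_i^\dagger Q_{\bar K}x_i).
\end{equation}

Step 3: we recombine the modes. By \eqref{eq:sums}, \eqref{eq:mode}, and the triangle and Cauchy--Schwarz inequalities,
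\[
\sqrt{d^*}\,\normC{\nabla\varphi(\bar K)}\le\sum_i(b_i^\dagger Mb_i)^{1/2}(x_i^\dagger Q_{\bar K}x_i)^{1/2}\le\sqrt\Lambda .
\]
This is \eqref{eq:limit}.

Step 4: we obtain a rate. Define
\[
f=\max\{0,\ d^*\normC{\nabla\varphi}^2-2\varphi D\},\qquad\vartheta(t)=\sup\{f(K)\mid K\in\Gcal\cap\Bcal,\ \varphi(K)\le t\}.
\]
Both functions are bounded, and $2\varphi D$ is bounded where $f>0$. By compactness and \eqref{eq:limit}, $\vartheta(t)\to0$ as $t\to0$.

The projector $\Pi$ is semialgebraic in $K$. Indeed, it is the unique idempotent commuting with $A_K$ such that the eigenvalues of $A_K$ on its range have real part greater than $-\delta$ and those on its kernel have real part less than $-\delta$. The matrix $P_K$ is rational in $K$, and $\varphi,\nabla\varphi,D$ are polynomial in $K,\Pi,P_K$. Lemma~\ref{lm:semialg} therefore gives $f\le C\varphi^\theta$. Since $\varphi D\ge c$, this implies \eqref{eq:key}.
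\end{proof}

\subsection{Robustness up to the Critical Covariance}

Each function $\varphi$ detects only the boundary gains with one value of $k$. We build a local barrier from each of them and then add the barriers to $\Vcal_0$.

\begin{lemma}\label{lm:barrier}
Let $K_0\in\partial\Gcal$ and $r>0$. There are an open neighborhood $U$ of $K_0$, a smooth function $\Wcal:\Gcal\to[0,\infty)$ and a constant $C$ such that:
\begin{enumerate}
\item $\Wcal$ vanishes at $K^*$ and outside the ball of radius $r$ about $K_0$;
\item $\Wcal(K)\to\infty$ as $K\to\bar K$, for every $\bar K\in U\cap\partial\Gcal$ with $k(\bar K)=k(K_0)$;
\item $\Lcal[\Wcal]+\lambda_0\Wcal\le C(\Jcal-\Jcal^*)$ on $\Gcal$ whenever $\Theta\Theta^\top\preceq d^*\Ccal$.
\end{enumerate}
\end{lemma}

\begin{proof}
Shrinking $\Bcal$ preserves the preceding estimates. We may therefore assume that its radius is less than $r$, that $K^*\notin\Bcal$, and that $\varphi<e^{-e}$ on $\Bcal$. On $\Gcal\cap\Bcal$, put $\ell=\log(1/\varphi)$ and $\psi=\log\ell$. The derivatives of $\psi$ with respect to $\varphi$ are
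\[
\psi'=-\frac1{\varphi\ell},\qquad\psi''=\frac1{\varphi^2\ell}\Big(1-\frac1\ell\Big)>0 .
\]
Lemma~\ref{lm:slow} gives $\Lcal[\varphi]\ge D(1-C\varphi)$, and Lemma~\ref{lm:key} gives $\normF{\Theta^\top\nabla\varphi}^2\le2\varphi D(1+C\varphi^\theta)$. After shrinking $\Bcal$ once more,
\[
\Lcal[\psi]\le\frac D{\varphi\ell}\Big[-1+C\varphi+(1+C\varphi^\theta)\Big(1-\frac1\ell\Big)\Big]\le-\frac D{2\varphi\ell^2}.
\]

Let $0\le\chi\le1$ be smooth, supported in the interior of $\Bcal$, and equal to one on an open neighborhood $U$ of $K_0$. Put $\Wcal=\chi^2\psi$, extended by zero. Statements 1 and 2 are immediate. Since $|\Lcal[\chi]|\le CD$ by Lemma~\ref{lm:slow},
\begin{align*}
\Lcal[\Wcal]&=\chi^2\Lcal[\psi]+2\chi\psi\Lcal[\chi]+\psi\normF{\Theta^\top\nabla\chi}^2+2\chi\psi'\innprod{\Theta^\top\nabla\chi}{\Theta^\top\nabla\varphi}\\
&\le-\frac{\chi^2D}{2\varphi\ell^2}+C\chi\psi D+C\psi+\frac C{\varphi\ell}.
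\end{align*}
By Young's inequality, the first two terms sum to at most $C\varphi\ell^2\psi^2D\le CD$. The last two terms, and $\Wcal$ itself, are at most $C/\varphi\le CD$. Finally, $D\le C\Jcal\le C(\Jcal-\Jcal^*)$ on $\Gcal\cap\Bcal$, because $\Jcal-\Jcal^*$ is bounded away from zero there.
\end{proof}

\begin{theorem}\label{thm:below}
There is a smooth size function $\Vcal\ge\Vcal_0$ such that
\begin{equation}\label{eq:lyap}
\Lcal[\Vcal](K,\Theta)\le-\lambda_0\Vcal(K)+c_0\norm{\Theta\Theta^\top}\qquad\text{for all }K\in\Gcal\text{ and }\Theta\Theta^\top\preceq d^*\Ccal .
\end{equation}
If $\Sigma(t)\Sigma(t)^\top\preceq d^*\Ccal$ for all $t$, then $\zeta=\infty$ almost surely and
\begin{equation}\label{eq:moment}
\E\Vcal(K(t))\le e^{-\lambda_0t}\Vcal(K(0))+\frac{c_0}{\lambda_0}\norm{\Sigma\Sigma^\top}_\infty .
\end{equation}
In particular, system \eqref{eq:sde} is NSS up to level $d^*$.
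\end{theorem}

\begin{proof}
For each $j$, the set $\{K\in\partial\Gcal\mid k(K)\ge j\}$ is closed. A difference of closed sets is a countable union of compact sets. Hence $\partial\Gcal=\bigcup_{i\ge1}T_i$, where each $T_i$ is compact and $k$ is constant on it. Apply Lemma~\ref{lm:barrier} with $r=1/i$ at every point of $T_i$, and keep finitely many barriers whose neighborhoods $U$ cover $T_i$. List all the retained barriers as $\Wcal_1,\Wcal_2,\dots$, with constants $C_1,C_2,\dots>0$, and define
\[
\Vcal=\Vcal_0+\sum_j\frac{2^{-j}}{C_j}\Wcal_j .
\]
A compact subset of $\Gcal$ has positive distance from $\partial\Gcal$, so the sum is locally finite and $\Vcal$ is smooth. It vanishes exactly at $K^*$. It tends to infinity as $\norm K\to\infty$ because of $\Vcal_0$, and at each boundary point because of one of the barriers. Thus $\Vcal$ is a size function. The barriers add at most $\Jcal-\Jcal^*$ to $\Lcal[\Vcal]+\lambda_0\Vcal$, so \eqref{eq:quadratic} gives \eqref{eq:lyap}.

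Let $\tau_j$ be the first time that $\Vcal(K(t))\ge j$; then $\tau_j\uparrow\zeta$. It\^o's formula gives
\[
\E\big[e^{\lambda_0(t\wedge\tau_j)}\Vcal(K(t\wedge\tau_j))\big]\le\Vcal(K(0))+\frac{c_0}{\lambda_0}e^{\lambda_0t}\norm{\Sigma\Sigma^\top}_\infty .
\]
The left side is at least $j\,\Prob\{\tau_j\le t\}$. Letting $j\to\infty$ shows that $\zeta=\infty$ almost surely, and Fatou's lemma gives \eqref{eq:moment}. By Markov's inequality, Definition~\ref{def:margin} holds with $\beta(r,t)=re^{-\lambda_0t}/\epsilon$ and $\gamma(r)=c_0r/(\lambda_0\epsilon)$.
\end{proof}

\subsection{Loss of Stability above the Critical Covariance}

\begin{theorem}\label{thm:above}
Let $\Sigma$ be constant, with $\Sigma\Sigma^\top=d\,\Ccal$ and $d>d^*$. For every $K(0)\in\Gcal$, we have $\E\zeta<\infty$, and $K(t)$ converges almost surely to a point of $\partial\Gcal$ as $t\uparrow\zeta$. Consequently, the noise margin of \eqref{eq:sde} equals $d^*$, and the system is small-covariance NSS but not NSS.
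\end{theorem}

\begin{proof}
Step 1: we find an open set from which the boundary is reached quickly. Choose a simple boundary gain $K_0$ and $a\in(0,1)$ with $\rho(K_0)<(1-a)d$. By Lemmas~\ref{lm:slow} and \ref{lm:simple}, near $K_0$,
\[
\Lcal[\varphi^a]=\frac a2\varphi^{a-2}\Big(2\varphi D-(1-a)d\normC{\nabla\varphi}^2+O(\varphi)\Big)\le-c\varphi^{a-2}.
\]
The same lemmas give $\Lcal[\normF{K-K_0}^2]\le CD\le C/\varphi$. Since $a-2<-1$, the function $\Hcal=\varphi^a+\normF{K-K_0}^2$ satisfies $\Lcal[\Hcal]\le-1$ on the part of $\Gcal$ within some distance $r\le1$ of $K_0$.

Start in this region, and let $\tau$ be the first time that $\normF{K(t)-K_0}=r$, with $\tau=\infty$ if there is none. It\^o's formula, localization and Fatou's lemma give
\[
r^2\,\Prob\{\tau<\zeta\}+\E[\tau\wedge\zeta]\le\Hcal(K(0)).
\]
The subset $O$ of the region on which $\Hcal<r^2/4$ is open and nonempty. From $O$, each of the events $\{\tau<\zeta\}$ and $\{\tau\wedge\zeta>1\}$ has probability at most $1/4$. Hence $\Prob\{\zeta\le1\}\ge1/2$ for initial gains in $O$.

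Step 2: we bound the time spent in a sublevel set. Let $c_1=c_0d\norm\Ccal+1$, and let $S$ be the compact set $\{\Jcal-\Jcal^*\le c_1\}$. The set $\Gcal$ is connected, because every noise-free trajectory converges to $K^*$ by Theorem~\ref{thm:below}. Choose a connected open set $\Gcal'$, with compact closure in $\Gcal$, that contains $S$ and meets $O$.

A nondegenerate Brownian motion started in $S$ stays in $\Gcal'$ until time one and ends in $O$ with probability bounded below. The drift is bounded on $\Gcal'$, so Girsanov's theorem and the Cauchy--Schwarz inequality give the same property for \eqref{eq:sde}. By Step~1 and the Markov property, there is $p>0$ such that $\Prob\{\zeta\le2\}\ge p$ for every initial gain in $S$.

Let $t_1$ be the first time in $S$, and let $t_{j+1}$ be the first time in $S$ at or after $t_j+2$. The strong Markov property gives $\Prob\{t_j<\zeta\}\le(1-p)^{j-1}$. The expected total time spent in $S$ is therefore at most $2/p$.

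Step 3: we complete the proof. By \eqref{eq:quadratic}, $\Lcal[\Vcal_0]\le-1+c_1\mathbf 1_S$. It\^o's formula and localization yield
\[
\E\zeta\le\Vcal_0(K(0))+2c_1/p<\infty .
\]
A second use of \eqref{eq:quadratic} gives $\E\int_0^\zeta(\Jcal+\Vcal_0)\,\de t<\infty$. Since $\norm{E_K}\le C(\Jcal+\Vcal_0)$ on $\Gcal$, the drift is almost surely integrable on $[0,\zeta)$. Thus $K(t)$ has a finite limit at $\zeta$, and by the definition of $\zeta$ the limit is not in $\Gcal$.

Finally, $\Prob\{t<\zeta\}\to0$ as $t\to\infty$, so no NSS estimate holds at level $d$. Theorem~\ref{thm:below} and Lemma~\ref{lm:finite} give the remaining assertions.
\end{proof}

\begin{remark}
The average cost does not diverge as the threshold is approached. At every level up to and including $d^*$, Theorem~\ref{thm:below} and \eqref{eq:quadratic} give
\[
\limsup_{T\to\infty}\frac1T\int_0^T\E[\Jcal(K(t))-\Jcal^*]\,\de t\le c_0\norm{\Sigma\Sigma^\top}_\infty .
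\]
\end{remark}

\section{Applications}

\subsection{Frequency-Domain Formula}

We now evaluate $d^*$ for the shape $\Ccal N=MN$. For the natural gradient flow, this is isotropic noise. Define the amplitude of $x\in\C^n$ by
\[
|x|_\circ=\max_{\alpha\in\R}\norm{\Rea(e^{\im\alpha}x)}=\max_{v\in\R^n,\ \norm v=1}|v^\top x| .
\]
The first lemma is a form of Kalman's return-difference identity \cite{Kalman}.

\begin{lemma}\label{lm:kalman}
The constant $\kappa$ in \eqref{eq:kappa} satisfies
\begin{equation}\label{eq:kappavar}
\kappa=\inf\Big\{\frac{x^\dagger Qx+u^\dagger Ru}{|x|_\circ^2}\ \Big|\ \omega\in\R,\ x\ne0,\ \im\omega x=Ax+Fu\Big\}\ge\lambda_{\min}(Q).
\end{equation}
\end{lemma}

\begin{proof}
Put $\tilde u=R^{1/2}(u+K^*x)$. The constraint becomes $x=G(\im\omega)\tilde u$, with $\tilde u\in\C^m$ arbitrary. The Riccati equation gives
\[
\norm{\tilde u}^2=x^\dagger Qx+u^\dagger Ru+2\Rea\big(x^\dagger P^*(Ax+Fu)\big)=x^\dagger Qx+u^\dagger Ru .
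\]
For real $v$, the maximum of $|v^\top G\tilde u|^2$ over unit vectors $\tilde u$ is $v^\top\Rea[GG^\dagger]v$. This proves the equality. The inequality follows from $|x|_\circ\le\norm x$.
\end{proof}

\begin{lemma}\label{lm:real}
Let $\omega\neq0$ and $\varepsilon>0$. Every controllable pair of order at least two has a simple boundary gain with eigenvalue $\im\omega$ whose vector $b$, for a suitable scaling of the eigenvectors, is a unit vector at distance less than $\varepsilon$ from a real unit vector.
\end{lemma}

\begin{proof}
Passing to Brunovsk\'y form changes $b$ by a fixed invertible real matrix, so it suffices to treat that form. If some chain has length at least two, assign it the poles $\pm\im\omega$ together with stable poles, and stabilize the other chains separately. Then $b$ is a multiple of a coordinate vector. Otherwise the pair is $(0,[I\ 0])$, and every closed-loop matrix can be assigned. Choose
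\[
\begin{pmatrix}0&-\omega t\\ \omega/t&0\end{pmatrix}\oplus(-I).
\]
Then $b$ is proportional to $(1,-\im t,0,\dots,0)^\top$, and we let $t\to0$.
\end{proof}

\begin{theorem}\label{thm:formula}
Let $\Ccal N=MN$. Then $d^*\ge\kappa$. Equality holds if $n\ge4$. It also holds for every $n$ if the maximum in \eqref{eq:kappa} is attained at $\omega=0$.
\end{theorem}

\begin{proof}
Replacing $F,R,K$ by $FM^{1/2}$, $M^{1/2}RM^{1/2}$, $M^{-1/2}K$ preserves $\kappa$ and reduces \eqref{eq:rho} to the case in which $M$ and $\Ccal$ are identities. For a simple boundary gain, put $u=-Kx$ and $q=x^\dagger Qx+u^\dagger Ru$. Then $(x,u)$ is feasible in \eqref{eq:kappavar}, and
\begin{equation}\label{eq:rhoiso}
\rho(K)=\frac{q\norm b^2}{\normF{\Rea(bx^\dagger)}^2}.
\end{equation}
Row $j$ of $\Rea(bx^\dagger)$ has norm at most $|b_j|\,|x|_\circ$. Hence $\rho(K)\ge q/|x|_\circ^2\ge\kappa$.

For the converse, fix a feasible triple $(\omega,x,u)$ with cost $q$. We show that $d^*\le q/|x|_\circ^2$ if $\omega=0$ or $n\ge4$.

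\textbf{Case 1 ($\omega=0$).} Rotate $(x,u)$ by a phase so that $\norm{\Rea x}=|x|_\circ$. The real part of $(x,u)$ is feasible and has cost at most $q$. The construction in Lemma~\ref{lm:finite} turns it into a simple boundary gain with real $b$. By \eqref{eq:rhoiso}, this gain has $\rho\le q/|x|_\circ^2$.

\textbf{Case 2 ($\omega\ne0$ and $n\ge4$).} We need $b$ to be nearly a real vector times a prescribed phase. We achieve this by placing a second pair of poles close to $\pm\im\omega$.

Step 1: we may assume that $\Rea x$ and $\Ima x$ are independent. At frequency $\omega$, the vectors $x$ that satisfy the constraint form the complex space $G(\im\omega)\C^m$, of dimension $\operatorname{rank}F$. If all of them were complex multiples of real vectors, this space would be spanned by one real vector $x$. The constraint would then put both $x$ and $Ax$ in the one-dimensional range of $F$, contradicting controllability. The Gram determinant of $\Rea x,\Ima x$ is thus a nonzero polynomial on the linear space of solutions $(x,u)$. Independent pairs are dense, and $q/|x|_\circ^2$ is continuous.

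Step 2: we parametrize gains with eigenvector $x$. Choose a real $K_1$ with $K_1x=-u$. In a real basis beginning with $\Rea x,\Ima x$,
\[
A_{K_1}=\begin{pmatrix}A_1&A_{12}\\0&A_2\end{pmatrix},\qquad F=\begin{pmatrix}F_1\\F_2\end{pmatrix},\qquad x=\begin{pmatrix}x_1\\0\end{pmatrix}.
\]
This basis is used only to compute $b$, which does not depend on state coordinates. The pair $(A_2,F_2)$ is controllable and has order $n-2\ge2$. Let $w_1^\dagger A_1=\im\omega w_1^\dagger$ and $w_1^\dagger x_1=1$. Whenever $A_2-F_2L$ is Hurwitz, $K=K_1+[0\ L]$ is a simple boundary gain with $Kx=-u$, and solving for its left eigenvector gives
\begin{equation}\label{eq:bL}
b^\dagger=w_1^\dagger F_1+w_1^\dagger(A_{12}-F_1L)(\im\omega I-A_2+F_2L)^{-1}F_2 .
\end{equation}

Step 3: we choose the second pair of poles. Fix a small $\varepsilon>0$. Lemma~\ref{lm:real}, applied to $(A_2,F_2)$, gives a simple boundary gain $L_0$. Denote its right and left eigenvectors for $\im\omega$ by $x_2$ and $w_2^\dagger$, with $w_2^\dagger x_2=1$. The unit vector $b_2=F_2^\top w_2$ is at distance less than $\varepsilon$ from a real unit vector. We claim that $L_0$ can also be chosen so that
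\[
\mu:=w_1^\dagger(A_{12}-F_1L_0)x_2\neq0 .
\]
The functional $w_1^\dagger[A_{12}\ \ F_1]$ does not vanish identically on the kernel of $[A_2-\im\omega I\ \ F_2]$. Otherwise it would be a combination of the rows of that matrix, and $w_1^\dagger$ would extend to a left eigenvector of $A_{K_1}$ annihilating $F$. Hence the functional is nonzero at points of the kernel arbitrarily close to $(x_2,-L_0x_2)$. Since $\Rea x_2$ and $\Ima x_2$ are independent, every such point has the form $(x_2',-L'x_2')$ with $L'$ real and close to $L_0$. This $L'$ is again a simple boundary gain with eigenvalue $\im\omega$, and its eigenvectors are close to those of $L_0$. Replacing $L_0$ by $L'$ proves the claim.

Step 4: we choose the phase. Let $|\alpha|<\pi/2$. By the same independence, there is a real $\Delta$ with $b_2^\dagger\Delta x_2=e^{\im\alpha}$. For $L=L_0+t\Delta$, the eigenvalue $\im\omega$ moves to $\im\omega-te^{\im\alpha}+O(t^2)$. Thus $A_2-F_2L$ is Hurwitz for small $t>0$, and
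\[
(\im\omega I-A_2+F_2L)^{-1}=t^{-1}e^{-\im\alpha}x_2w_2^\dagger+O(1).
\]
By \eqref{eq:bL}, $b/\norm b\to e^{\im\alpha'}b_2$ as $t\downarrow0$, where $\alpha'=\alpha-\arg\mu$. Now \eqref{eq:rhoiso} gives
\[
\sqrt{q/d^*}\ge\normF{\Rea(e^{\im\alpha'}b_2x^\dagger)}\ge\norm{\Rea(e^{-\im\alpha'}x)}-\varepsilon\norm x .
\]
The right side is continuous and $\pi$-periodic in $\alpha'$, which ranges over an open interval of length $\pi$. Its supremum is therefore $|x|_\circ-\varepsilon\norm x$. Letting $\varepsilon\to0$ completes the proof.
\end{proof}

Theorems~\ref{thm:below}, \ref{thm:above} and \ref{thm:formula} together give the result announced in the introduction.

\begin{corollary}\label{cor:main}
The natural gradient dynamics satisfy $\zeta=\infty$ and \eqref{eq:moment} whenever $\norm{\Sigma\Sigma^\top}_\infty\le2\eta\kappa$, and in particular whenever $\norm{\Sigma\Sigma^\top}_\infty\le2\eta\lambda_{\min}(Q)$. The Gauss--Newton dynamics do so whenever $\Sigma\Sigma^\top\preceq\eta\kappa R^{-1}$, where $R^{-1}$ acts by left multiplication. If $n\ge4$, the constant covariances $2\eta\kappa'I$ and $\eta\kappa'R^{-1}$, respectively, give $\E\zeta<\infty$ for every $\kappa'>\kappa$ and every initial gain.
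\end{corollary}

\begin{remark}
For a scalar plant, $d^*=\kappa=Q+RA^2/F^2$. When $A=0$ and $F=Q=R=1$, the natural gradient dynamics are $\de K=\eta(K^{-1}-K)\,\de t+\sigma\,\de W$. This is a radial Ornstein--Uhlenbeck process of dimension $1+2\eta/\sigma^2$, which avoids zero exactly when $\sigma^2\le2\eta$.
\end{remark}

\begin{remark}
Some restriction on $n$ is needed in Theorem~\ref{thm:formula}. Take $\dot x_1=x_2$, $\dot x_2=-x_1/4+u$, with $Q=I$, $R=16$ and $M=1$. The mode $x=(1,\im\omega)^\top$ has cost $q(\omega)=1+\omega^2+(1-4\omega^2)^2$. A zero pole gives $\rho=2$. A pair $\pm\im\omega$ gives $|b|^2=1/(4\omega^2)$ and $N=(0,1/2)$, so $\rho=q(\omega)/\omega^2\ge8\sqrt2-7>2$. Hence $d^*=2$, whereas $\kappa\le q(1/2)=5/4$.
\end{remark}

\subsection{Discrete-Time Plants}

Consider now the controllable plant $x_{j+1}=Ax_j+Fu_j$, as in \cite{Fazel}. The set $\Gcal$ consists of the gains for which $A_K$ is Schur stable, and
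\[
P_K=Q_K+A_K^\top P_KA_K,\qquad Y_K=I+A_KY_KA_K^\top,\qquad E_K=RK-F^\top P_KA_K .
\]
The cost $\Tr P_K$ is again analytic, with compact sublevel sets and a unique minimizer \cite{BuDT}. Define simple boundary gains with respect to the unit circle, and define $d^*$ by \eqref{eq:rho} with $N=\Rea(\lambda bx^\dagger)$, the gradient of $-\log|\lambda|$. Define $\kappa$ by \eqref{eq:kappa}, with $e^{\im\omega}$ in place of $\im\omega$ and $R+F^\top P^*F$ in place of $R$.

\begin{theorem}\label{thm:dt}
With these definitions, $0<d^*<\infty$, and Theorems~\ref{thm:below} and \ref{thm:above} hold for \eqref{eq:sde}. If $\Ccal N=MN$, then $d^*\ge\kappa\ge\lambda_{\min}(Q)$, and $d^*=\kappa$ for $n\ge4$.
\end{theorem}

\begin{proof}
We list the places where the preceding proofs change. Throughout, the real eigenvalues $\pm1$ take the role of the eigenvalue zero.

Step 1: global estimates. Subtracting the two Lyapunov equations gives \eqref{eq:costdiff} with $R+F^\top P_KF\succeq R$ in place of $R$, so \eqref{eq:quadratic} holds. Since $A_K^\top P_KA_K\preceq P_K$, we have $\norm{P_KA_K}\le\norm{P_K}$, and the bounds on $E_K$ remain valid.

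Step 2: slow modes. Separate the eigenvalues by modulus, so that $A_s$ is invertible, and put
\[
\varphi=\tfrac12\big(1-(\det A_s)^2\big),\qquad D=(1-2\varphi)\Tr(MF_s^\top P_sF_s).
\]
Then $\nabla\varphi=(1-2\varphi)(XA_s^{-1}F_s)^\top$. The identity $P_s-Q_s=A_s^\top P_sA_s$ shows that the eigenvalues of $P_s^{-1}Q_s$ lie in $(0,1)$ and that $\det(I-P_s^{-1}Q_s)=1-2\varphi$. Hence $2\varphi P_s\succeq Q_s$ and $\Tr(P_s^{-1}Q_s)=2\varphi+O(\varphi^2)$, which is all that Lemma~\ref{lm:key} needs. Statements 2 and 3 of Lemma~\ref{lm:slow} follow with sums in place of integrals, using $A_KXA_s^{-1}=X$. In Lemma~\ref{lm:simple}, use $2\varphi=1-|\lambda|^{2k}$, $x^\dagger P_Kx=x^\dagger Q_Kx/(1-|\lambda|^2)$ and $x^\dagger P_K\bar x=x^\dagger Q_K\bar x/(1-\bar\lambda^2)$.

Step 3: reduction to single modes. In Lemma~\ref{lm:key}, the normalized limit $A_s$ is orthogonal, and $\nabla\varphi(\bar K)=\sum_i\Rea(\lambda_ib_ix_i^\dagger)$. Take $K_\varepsilon=\bar K+\varepsilon F_s^\top A_s(I-\Gamma)Z$. The quotient map is $(I-\varepsilon\tilde F\tilde F^\top)\tilde A$, which has norm at most one for $\varepsilon\norm{\tilde F}^2\le1$. An eigenvector $z$ with eigenvalue of modulus one must satisfy $\tilde F^\top\tilde Az=0$. It is then an eigenvector of the orthogonal matrix $\tilde A$ with $\tilde F^\top z=0$, contrary to controllability. The equation for $y_\varepsilon$ acquires only the nonzero factor $\lambda_i$. This proves \eqref{eq:key}. The remaining proofs in Section~4 use only the estimates just verified.

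Step 4: the formula. The discrete Riccati equation gives \eqref{eq:kappavar} with the constraint $\lambda x=Ax+Fu$, $\lambda=e^{\im\omega}$, because the terms $|\lambda|^2x^\dagger P^*x$ and $x^\dagger P^*x$ cancel. In Lemma~\ref{lm:real}, use the closed-loop matrix
\[
\begin{pmatrix}\cos\omega&-t\sin\omega\\ t^{-1}\sin\omega&\cos\omega\end{pmatrix}\oplus0 .
\]
In Step~4 of Theorem~\ref{thm:formula}, choose $b_2^\dagger\Delta x_2=\lambda e^{\im\alpha}$. The eigenvalue then moves to $\lambda(1-te^{\im\alpha})+O(t^2)$, inside the unit disk, and the phases again fill an interval of length $\pi$.
\end{proof}

\subsection{Step Size of Stochastic Iterations}

Finally, for either type of plant, consider the stochastic natural policy gradient iteration
\begin{equation}\label{eq:iteration}
K_{j+1}=K_j-2h\,(E_{K_j}+\nu\,\Xi_j).
\end{equation}
Here $h$ is the step size, $\nu^2$ is the variance of the estimation error, and the $\Xi_j$ are independent matrices with independent standard normal entries. The iteration stops if it leaves $\Gcal$, and we set $\Jcal=\infty$ outside $\Gcal$. Fix an initial gain in $\Gcal$. Let $p_h(T,\bar J)$ be the probability that $\Jcal(K_j)>\bar J$ for some $j\le T/h$.

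\begin{corollary}
Let $n\ge4$, and let $h\to0$ with $h\nu^2$ fixed.
\begin{enumerate}
\item If $h\nu^2\le\kappa/2$, then $\lim_{\bar J\to\infty}\limsup_{h\to0}p_h(T,\bar J)=0$ for every $T$.
\item If $h\nu^2>\kappa/2$, there is a constant $C$ such that $\liminf_{h\to0}p_h(T,\bar J)\ge1-C/T$ for all $T$ and $\bar J$.
\end{enumerate}
\end{corollary}

\begin{proof}
Iteration \eqref{eq:iteration} is the Euler scheme for \eqref{eq:sde} with $M=2I$ and $\Sigma\Sigma^\top=4h\nu^2I$. Drive both by the same Brownian motion, and modify the drift outside $\{\Jcal\le\bar J+1\}$ to make it bounded and globally Lipschitz. By Gronwall's inequality, the modified scheme converges to the modified diffusion uniformly on $[0,T]$, almost surely. The modification affects neither process before it leaves that sublevel set. If $\tau_a$ is the first time the cost of the diffusion is at least $a$, it follows that
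\[
\Prob\{\tau_{\bar J+1}<T\}\le\liminf_{h\to0}p_h\le\limsup_{h\to0}p_h\le\Prob\{\tau_{\bar J}\le T\}.
\]
If $4h\nu^2\le2\kappa$, then $\zeta=\infty$ by Corollary~\ref{cor:main} or Theorem~\ref{thm:dt}, and the upper bound tends to zero as $\bar J\to\infty$. Otherwise $\E\zeta<\infty$, and the lower bound is at least $1-\E\zeta/T$.
\end{proof}

\section{Conclusions}

We determined the noise margin of the natural gradient and Gauss--Newton flows for every controllable continuous-time LQR problem with positive definite weights, and that of the natural gradient flow for discrete-time plants. The margin is positive and finite, so small-covariance NSS is the correct robustness property for these algorithms and cannot be improved to NSS. Stability holds at the critical level itself, and adaptively chosen covariances have the same threshold as constant ones. For isotropic noise and plants of order at least four, the margin of natural policy gradient is $2\eta\kappa$, which can be read from the frequency response of the optimal closed loop. Two questions remain open: the exact tail of the stationary cost below the threshold, and the margin for estimators whose variance grows without bound near the stability boundary.

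\begin{thebibliography}{99}

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{Bru} M.-F.~Bru. Wishart processes. \emph{Journal of Theoretical Probability}, 4:725--751, 1991.

\bibitem{BuDT} J.~Bu, A.~Mesbahi, M.~Fazel, and M.~Mesbahi. LQR through the lens of first order methods: Discrete-time case. arXiv:1907.08921, 2019.

\bibitem{Bu} J.~Bu, A.~Mesbahi, and M.~Mesbahi. Policy gradient-based algorithms for continuous-time linear quadratic control. arXiv:2006.09178, 2020.

\bibitem{CJS24} L.~Cui, Z.-P.~Jiang, and E.~D.~Sontag. Small-disturbance input-to-state stability of perturbed gradient flows: Applications to LQR problem. \emph{Systems \& Control Letters}, 188:105804, 2024.

\bibitem{CJS25} L.~Cui, Z.-P.~Jiang, and E.~D.~Sontag. Small-covariance noise-to-state stability of stochastic systems and its applications to stochastic gradient dynamics. arXiv:2509.24277, 2025.

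\bibitem{Deng} H.~Deng, M.~Krsti\'c, and R.~J.~Williams. Stabilization of stochastic nonlinear systems driven by noise of unknown covariance. \emph{IEEE Transactions on Automatic Control}, 46:1237--1253, 2001.

\bibitem{Fazel} M.~Fazel, R.~Ge, S.~M.~Kakade, and M.~Mesbahi. Global convergence of policy gradient methods for the linear quadratic regulator. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{Kalman} R.~E.~Kalman. When is a linear control system optimal? \emph{Journal of Basic Engineering}, 86:51--60, 1964.

\bibitem{Kleinman} D.~L.~Kleinman. On an iterative technique for Riccati equation computations. \emph{IEEE Transactions on Automatic Control}, 13:114--115, 1968.

\bibitem{LiXie} Y.~Li and C.~Xie. (Cheap) stochastic policy gradient converges with high probability for linear quadratic regulator. arXiv:2609.19712, 2026.

\bibitem{Liu} K.~Liu. Boundary collisions and weak excitation in LQR policy-gradient flows. arXiv:2610.00297, 2026.

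\bibitem{MPS} E.~Mayerhofer, O.~Pfaffel, and R.~Stelzer. On strong solutions for positive definite jump diffusions. \emph{Stochastic Processes and their Applications}, 121:2072--2086, 2011.

\bibitem{Pang} B.~Pang, T.~Bian, and Z.-P.~Jiang. Robust policy iteration for continuous-time linear quadratic regulation. \emph{IEEE Transactions on Automatic Control}, 67:504--511, 2022.

\bibitem{RY} D.~Revuz and M.~Yor. \emph{Continuous Martingales and Brownian Motion}. Springer, third edition, 1999.

\bibitem{Song} B.~Song, S.~Weissmann, M.~Staudigl, and A.~Iannelli. Biased stochastic gradient descent under local geometry, with application to data-driven LQR. arXiv:2602.18933, 2026.

\bibitem{Sontag} E.~D.~Sontag. Smooth stabilization implies coprime factorization. \emph{IEEE Transactions on Automatic Control}, 34:435--443, 1989.

\bibitem{SontagBook} E.~D.~Sontag. \emph{Mathematical Control Theory}. Springer, second edition, 1998.

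\end{thebibliography}

\end{document}
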